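# The Repair Floor: How Close Can Reweighted Training Data Get to the Entropy Wall?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite training set has, on average, less spectral diversity than the population it came from. The training-time reweighting of Imaginative Generative AI (IGA) raises the von Neumann entropy of the sample, with a multiplier $\lambda$ that trades entropy against a KL anchor. We determine how much of the gap to the population entropy, the *Entropy Wall*, this repair closes in the worst case. Take unit-norm features in dimension $d\ge12$, $n\ge d$ samples, any $\lambda\in[0,\infty]$, and a smoothing level $\varepsilon\in[0,\frac12]$ used both to optimize and to measure entropy. Up to universal constants, the largest expected gap is
$$
\frac{d^2}{n(d+\lambda)}\;+\;\min\left\{\frac{d\log d}{n\log n},\ \frac{d^3\log^2 d}{\varepsilon\,n^2\log^2(d/\varepsilon)}\right\}.
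$$
The second term is a **Repair Floor**. It binds every distribution supported on the training set, even one chosen with full knowledge of the population. For the unsmoothed entropy, optimal reweighting therefore improves the unrepaired worst-case rate $d/n$ by a factor of order exactly $\log n/\log d$, which is bounded when $n$ is polynomial in $d$. The floor is proved with rare modes built from mutually unbiased bases. The matching upper bound needs no assumption on the data distribution.

## 1 Introduction

> *"Nothing will come of nothing."* — William Shakespeare, *King Lear*

Farnia, Goli and Gohari [1] measure the diversity of a distribution by the von Neumann entropy $H$ of its feature covariance, which is the logarithm of the Vendi score [4]. They call the population value $H(P)$ the Entropy Wall. Following [2], they show that the empirical law $\widehat P_n$ lies below the wall in expectation and converges to it [1, Theorem 5].

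To train a diffusion model with more diversity, they replace $\widehat P_n$ by the reweighted law
$$
\widehat Q_\lambda=\operatorname*{arg\,min}_{Q}\ \bigl\{\mathrm{KL}(Q\|\widehat P_n)-\lambda H(Q)\bigr\}.\tag{1}
$$
They characterize its weights [1, Corollary 2] and leave its finite-sample analysis aside. This paper answers the following question.

> *How much of the diversity lost to sampling can be recovered by reweighting, and can any other rule do better than IGA?*

Without repair, the expected distance to the wall is at most $d/n$. Discrete data suggest that reweighting should do far better. If $P$ is uniform on $d$ classes with orthogonal features, equalizing the class weights reaches the wall exactly, except with probability $de^{-n/d}$. For general features we find two obstacles.

**(Regime I) Multiplier-Limited Repair.** The anchor in (1) leaves a worst-case gap of order $d^2/(n(d+\lambda))$. For $\lambda\le d$, this has the same order as with no repair at all.

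**(Regime II) Sample-Limited Repair.** Raising $\lambda$ eventually stops helping, because no weighting of the sample reproduces the population covariance. For the unsmoothed entropy, the remaining worst-case gap has order $d\log d/(n\log n)$.

For $n\ge d\ge12$ and $\varepsilon\in[0,\frac12]$, our contributions are these.

- We construct populations on which every reweighting stays below the wall by the order of the Repair Floor in expectation (Theorem 2).
- We show that the unsmoothed floor also occurs for the Gaussian kernel, for large even $d$ and $n\le e^d$ (Proposition 1).
- We prove a lower bound for IGA at finite multipliers (Theorem 3).
- We match both bounds up to universal constants (Theorem 4). With a large enough multiplier, IGA is thus worst-case optimal among reweighting rules, up to a constant factor.

## 2 Preliminaries

Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between lines.

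### 2.1 Covariance, Entropy and Energy

Let $\phi:\mathcal X\to\mathbb R^d$ be measurable with $\|\phi(x)\|=1$, and fix $\varepsilon\in[0,\frac12]$. For a density matrix $A$, write $\mathsf H(A)=-\operatorname{Tr}A\log A$. Define
$$
\omega(x)=(1-\varepsilon)\phi(x)\phi(x)^\top+\tfrac{\varepsilon}{d}I,\qquad
\Sigma_Q=\mathbb E_Q[\phi\phi^\top],\qquad S_Q=\mathbb E_Q[\omega],
$$
$$
H_\varepsilon(Q)=\mathsf H(S_Q),\qquad G_Q(x)=-\operatorname{Tr}\bigl(\omega(x)\log S_Q\bigr).
$$
The function $G_Q\ge0$ is the entropy energy of [1], shifted by a constant so that $\mathbb E_QG_Q=H_\varepsilon(Q)$. The matrix relative entropy is $\mathsf D(A\|B)=\operatorname{Tr}A(\log A-\log B)\ge0$. When $S_P$ is singular, we work on its range.

### 2.2 Reweighting and the Wall Deficit

Let $X_1,\dots,X_n$ be i.i.d. from $P$. For a probability vector $q$, put $Q_q=\sum_iq_i\delta_{X_i}$ and $K(q)=\sum_iq_i\log(nq_i)$. For $0<\lambda\le\infty$, define
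$$
M_n(\lambda)=\max_q\ \bigl\{H_\varepsilon(Q_q)-K(q)/\lambda\bigr\}.\tag{2}
$$
For finite $\lambda$ the maximizer is unique and gives equal weights to equal points. It is therefore the solution $\widehat Q_\lambda$ of (1) with $H=H_\varepsilon$. We set $\widehat Q_0=\widehat P_n$, and let $\widehat Q_\infty$ be any law of maximum entropy on the sample. The value $M_n(\lambda)$ is nondecreasing in $\lambda$, and
$$
H_\varepsilon(\widehat Q_\lambda)\ \ge\ M_n(\lambda)\ \ge\ H_\varepsilon(\widehat P_n).\tag{3}
$$

**Definition 1 (Wall deficit).** $\Delta_\lambda(P)=H_\varepsilon(P)-\mathbb E\,H_\varepsilon(\widehat Q_\lambda)$.

Thus $\Delta_0$ is the diversity bias of [1, 2]. Every reweighting rule has expected deficit at least $\Delta_\infty$.

## 3 The Limits of Diversity Repair: From Small to Infinite Multipliers

**Definition 2 (Repair Floor).**
$$
\Gamma=\min\left\{\frac{d\log d}{n\log n},\ \frac{d^3\log^2 d}{\varepsilon\,n^2\log^2(d/\varepsilon)}\right\},
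$$
where the second entry is $+\infty$ if $\varepsilon=0$.

**Theorem 1 (Worst-case deficit along the IGA path).** *For all $n\ge d\ge12$, $\varepsilon\in[0,\frac12]$ and $\lambda\in[0,\infty]$,*
$$
c\left(\frac{d^2}{n(d+\lambda)}+\Gamma\right)\ \le\ \sup_{\phi,P}\Delta_\lambda(P)\ \le\ C\left(\frac{d^2}{n(d+\lambda)}+\Gamma\right).
$$
*The supremum is over all data distributions and unit-norm feature maps into $\mathbb R^d$.*

*Proof.* Appendix E assembles the theorem from Theorems 2–4. ∎

**Without smoothing.** The floor is $d\log d/(n\log n)$. A multiplier of order $d\log n/\log d$ reaches it up to a constant factor.

**With smoothing.** For $1/d\le\varepsilon\le\frac12$, the floor has order $\min\{d/n,\ d^3/(\varepsilon n^2)\}$. Reweighting eventually gives a quadratic rate, but it gains only a constant factor until $n$ exceeds $d^2/\varepsilon$.

## 4 The Repair Floor: Populations That No Reweighting Can Restore

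Our examples have a common property that turns the deficit into a divergence.

**Definition 3 (Saturated law).** A finitely supported law $P$ is *saturated* if $G_P$ is constant on its support.

If $P$ is saturated and $Q\ll P$, then $\mathbb E_QG_P=H_\varepsilon(P)$, and hence
$$
H_\varepsilon(P)-H_\varepsilon(Q)=\mathsf D(S_Q\|S_P)\ge0.\tag{4}
$$
Such a wall cannot be crossed by reweighting. It is reached only by matching the whole covariance matrix.

### 4.1 A Lower Bound for Every Reweighting Rule

**Theorem 2 (The floor).** *For all $n\ge d\ge12$ and $\varepsilon\in[0,\frac12]$, there is a saturated law $P$ on the unit sphere of $\mathbb R^d$, with $\phi(x)=x$, such that $\Delta_\infty(P)\ge c\,\Gamma$.*

*Proof.* See Appendix C.1. ∎

To see where the logarithms come from, take $\varepsilon=0$ and a mode of probability about $1/n$. The sample misses it with constant probability. If the mode is orthogonal to the other data, its energy is about $\log n$, and upweighting it when it does appear compensates for the misses.

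We instead put only a fraction $a$ of its squared norm in new directions. Its energy is then about $a\log n$. For $a$ of order $\log d/\log n$, this equals the energy of the common points, so upweighting gains nothing. Each of about $d$ such directions contributes a loss of order $a/n$.

Smoothing hides directions whose eigenvalue is far below $\varepsilon/d$. To raise the eigenvalues while keeping each mode rare, we pack up to order $d^2$ modes into $d$ dimensions using mutually unbiased bases.

The unsmoothed floor also arises with a standard kernel.

**Proposition 1 (Gaussian kernel).** *Let $\varepsilon=0$, let $d$ be even and sufficiently large, and let $d\le n\le e^d$. For the kernel $\exp(-\|x-x'\|^2/2)$, some saturated law on $d$ points of $\mathbb R^d$ has $\Delta_\infty(P)\ge c\,d\log d/(n\log n)$.*

*Proof.* See Appendix C.2. ∎

### 4.2 A Lower Bound for Finite Multipliers

**Theorem 3 (Cost of the anchor).** *Let $d\ge12$, $\varepsilon\in[0,\frac12]$, $0\le\lambda<\infty$ and $n\ge10^6d(d+\lambda)$. There is a saturated law $P$ on the unit sphere of $\mathbb R^d$, with $\phi(x)=x$, such that*
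$$
\Delta_\lambda(P)\ge\frac{c\,d^2}{n(d+\lambda)}.
$$

*Proof.* See Appendix C.3. ∎

This example has sampling error in order $d^2$ off-diagonal covariance entries. We tune their variance so that correcting them fully costs more in KL divergence than the entropy reward pays.

## 5 IGA Attains the Floor

**Theorem 4 (Distribution-free repair).** *For every unit-norm feature map, every law $P$, and all $n\ge d\ge12$, $\varepsilon\in[0,\frac12]$ and $\lambda\in[0,\infty]$,*
$$
\Delta_\lambda(P)\le C\left(\frac{d^2}{n(d+\lambda)}+\Gamma\right).
$$

*Proof.* See Appendix D. ∎

The proof shows that while the deficit is large, one more sample improves (2) appreciably. It has three ingredients.

**Insertion.** Adding a point with a small weight raises the entropy by a linear term minus a curvature error. We bound this error using a population covariance only, however badly conditioned the current solution is (Lemma 4).

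**Stability.** Deleting a point changes its own fitted log-weight. After truncation at $1$, these changes sum to $O(d^2)$ over the points of moderate weight (Lemma 5). So a curvature error of size up to $1/\lambda$ is paid on only an $O(d^2/n)$ fraction of the sample.

**Energy.** A point of energy $O(\log d)$ has squared norm $O(\log d/\log n)$ in the directions with eigenvalue below $n^{-1/4}$. This controls the rest of its curvature. Points of higher energy pay for their own error, because upweighting them raises the entropy.

## 6 Conclusion and Discussion

Theorem 1 gives the order of the worst-case diversity bias at every point of the IGA reweighting path. For the unsmoothed wall, no choice of anchor, multiplier or optimizer gains more than a factor of order $\log n/\log d$, as long as the output stays on the training set. A better uniform guarantee requires mass on points outside the sample.

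The hard populations depend on the parameters, including $n$, so a fixed population can be repaired faster. The theorems concern the reweighted training law and do not constrain a network that generalizes beyond it. The deficit is a signed expectation, as in [1], so for general populations Theorem 4 lets overshoots offset shortfalls. For saturated populations, which include all our examples, (4) rules this out. We have not optimized the constants.

## References

1. F. Farnia, H. Goli, A. Gohari. Imaginative Generative AI: Crossing the Entropy Wall into Worlds Beyond Imitation. arXiv:2608.09385, 2026.
2. F. Farnia, M. Jalali, A. Ospanov. Exposing Diversity Bias in Deep Generative Models: Statistical Origins and Correction of Diversity Error. arXiv:2602.14682, 2026.
3. Y. Wu, F. Farnia. Do Large Language Models Capture the Diversity in their Training Data? arXiv:2609.02275, 2026.
4. D. Friedman, A. B. Dieng. The Vendi Score: A Diversity Evaluation Metric for Machine Learning. *TMLR*, 2023.
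5. L. Paninski. Estimation of Entropy and Mutual Information. *Neural Computation*, 2003.
6. F. Bach. Information Theory with Kernel Methods. *IEEE Trans. Inf. Theory*, 2023.
7. Y. Wu, P. Yang. Minimax Rates of Entropy Estimation on Large Alphabets via Best Polynomial Approximation. *IEEE Trans. Inf. Theory*, 2016.
8. S. Hayakawa, T. Lyons, H. Oberhauser. Estimating the Probability That a Given Vector Is in the Convex Hull of a Random Sample. arXiv:2101.04250.
9. S. Hayakawa, H. Oberhauser, T. Lyons. Hypercontractivity Meets Random Convex Hulls: Analysis of Randomized Multivariate Cubatures. arXiv:2210.05787.
10. S. Hayakawa, H. Oberhauser, T. Lyons. Positively Weighted Kernel Quadrature via Subsampling. *NeurIPS*, 2022.
11. S. Hayakawa. Convex-Geometric Error Bounds for Positive-Weight Kernel Quadrature. Preprint, 2026 (cited from memory).
12. B. Gärtner, E. Welzl. A Simple Sampling Lemma: Analysis and Applications in Geometric Optimization. *Discrete Comput. Geom.*, 2001.
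13. M. Frank, P. Wolfe. An Algorithm for Quadratic Programming. *Naval Res. Logist. Quart.*, 1956.
14. W. K. Wootters, B. D. Fields. Optimal State-Determination by Mutually Unbiased Measurements. *Ann. Physics*, 1989.
15. B. Schumacher, M. D. Westmoreland. Optimal Signal Ensembles. *Phys. Rev. A*, 2001.
16. R. Bhatia. *Matrix Analysis*. Springer, 1997.

## Appendix A: Related Work

**Diversity bias and its correction.** The closest works are [1] and [2]. They prove that expected empirical entropy increases with the sample size, and that projecting onto an entropy constraint satisfied by the population cannot increase the associated discrepancy from it. Reweighting a fixed sample appears in [2], and in [3] for conditional generators. These guarantees do not quantify how near the wall the constraint remains feasible on the sample. We know of no earlier rate for that question.

**Entropy estimation.** The $d/n$ bias of plug-in Shannon entropy is classical [5], and Bach [6] analyzes plug-in kernel entropy. A term $d/(n\log n)$ also occurs in minimax entropy estimation [7], where it comes from polynomial approximation. There the output is a number. Here it must be a distribution on the sample that actually has the entropy.

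**Random convex hulls.** Matching $S_P$ by reweighting means that a mean lies in a random convex hull. Sample sizes that guarantee this under depth or moment conditions are given in [8, 9]. Optimized positive weights are also known to beat the Monte Carlo rate in quadrature [10, 11], and our $n^{-2}$ regime reflects the same effect. Theorem 4 assumes no depth or moment condition, and it handles the unbounded curvature of entropy.

**Borrowed ideas.** Lemma 5 is a soft version of the basis-counting argument behind the sampling lemma for LP-type problems [12]. The recursion in Appendix D.4 follows the usual analysis of the Frank–Wolfe method [13]. The bases in Appendix C.1 are standard [14]. Saturation is the equal-distance property of optimal quantum signal ensembles [15].

## Appendix B: Extended Preliminaries

We use that the matrix logarithm is operator monotone and operator concave [16, Chapter V]. Its derivative at $B\succ0$ is
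$$
\mathcal L_B[A]=\int_0^\infty(B+z)^{-1}A(B+z)^{-1}\,dz.
$$
Consequently $\mathcal L_B[B]=I$, $\operatorname{Tr}(B\,\mathcal L_B[A])=\operatorname{Tr}A$, and
$$
\log A\preceq\log B+\mathcal L_B[A-B]\qquad(A\succ0).\tag{5}
$$
For $y\ge0$, let $\psi(y)=y^2/(1+y)$. This function is increasing and satisfies
$$
\psi(y_1+y_2)\le2\psi(y_1)+2\psi(y_2),\qquad \sum_j\psi(|y_j|)\ge\psi(\|y\|_2).\tag{6}
$$

**Lemma 1.** *(i) For every $P$ and $n\ge1$, $\Delta_0(P)\le d/n$.*

*(ii) Let $A,B$ be density matrices with $B\succ0$. Let $\Pi_1,\dots,\Pi_r$ project onto mutually orthogonal subspaces of an eigenspace of $B$ with eigenvalue $s$. Then*
$$
\mathsf D(A\|B)\ge\frac s2\sum_{k=1}^r\psi\bigl(\|\Pi_k(A-B)\Pi_k\|_F/s\bigr).
$$

*Proof.* For density matrices $A,B$, let $a_i,b_j$ be their eigenvalues and $c_{ij}$ the squared inner products of their eigenvectors. Then $\mathsf D(A\|B)=\sum_{i,j}c_{ij}a_i\log(a_i/b_j)$.

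(i) The inequality $\log y\le y-1$ gives $\mathsf D(A\|B)\le\operatorname{Tr}(A^2B^{-1})-1$. Since $\mathbb ES_{\widehat P_n}=S_P$ and $\omega^2\preceq\omega$,
$$
\Delta_0(P)=\mathbb E\,\mathsf D(S_{\widehat P_n}\|S_P)\le\frac{\mathbb E_P\operatorname{Tr}(\omega^2S_P^{-1})-1}{n}\le\frac dn.
$$

(ii) Choose an eigenbasis of $B$ that diagonalizes each $\Pi_k$ and each $\Pi_kA\Pi_k$. Write $A_{jj}=b_j(1+y_j)$ in this basis, so that $\sum_jb_jy_j=0$. Jensen's inequality in $i$, followed by Taylor's theorem, gives
$$
\mathsf D(A\|B)\ge\sum_jb_j\bigl[(1+y_j)\log(1+y_j)-y_j\bigr]\ge\frac12\sum_jb_j\psi(|y_j|).
$$
Apply (6) within each subspace. ∎

The next lemma is the tilt formula of [1, Corollary 2], with the normalizer identified.

**Lemma 2.** *Let $0<\lambda<\infty$ and let $q$ attain (2). If $S_{Q_q}\succ0$, then for every $i$,*
$$
nq_i=\exp\bigl(\lambda\,[G_{Q_q}(X_i)-M_n(\lambda)]\bigr).
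$$

*Proof.* Suppose some $q_i=0$. Mixing in a small fraction $s$ of the uniform vector lowers $K$ by order $s\log(1/s)$. By concavity it lowers the entropy by at most $s\log d$, contradicting optimality. So all weights are positive, and stationarity gives $\log(nq_i)=\lambda[G_{Q_q}(X_i)-m]$ for a constant $m$. Averaging with weights $q_i$ shows that $m=M_n(\lambda)$. ∎

## Appendix C: Proofs for Section 4

### C.1 The floor

Let $p$ be an odd prime. For $h,j\in\mathbb Z_p$, define $\chi_{hj}\in\mathbb C^p$ by
$$
\chi_{hj}(l)=p^{-1/2}e^{2\pi\mathrm i(hl^2+jl)/p}.
$$
For fixed $h$, these vectors form an orthonormal basis. For $h\ne h'$, the quadratic Gauss sum gives $|\langle\chi_{hj},\chi_{h'j'}\rangle|^2=1/p$.

Identify $\mathbb C^p$ with $\mathbb R^{2p}$, and let $\mathcal U$ be the set of $4p^2$ real unit vectors $\pm\chi_{hj},\pm\mathrm i\chi_{hj}$. A uniform element of $\mathcal U$ has mean $0$ and covariance $I/(2p)$.

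**Lemma 3.** *Let $A=\sum_{u\in\mathcal U}\nu_uuu^\top$ with $\nu_u\ge0$, and let $\nu_{hj}$ be the total weight of the four multiples of $\chi_{hj}$. Suppose that for every $h$, at least $p/4$ of the $\nu_{hj}$ vanish. Then $\|A-sI\|_F\ge s/2$ for every $s>0$.*

*Proof.* Let $\mathsf J$ be multiplication by $\mathrm i$, an orthogonal map of $\mathbb R^{2p}$. The matrix $A+\mathsf JA\mathsf J^\top$ is the real form of $\widetilde A=\sum_{h,j}\nu_{hj}\chi_{hj}\chi_{hj}^*$. Passing to the real form multiplies Frobenius norms by $\sqrt2$. The triangle inequality therefore gives $2\|A-sI\|_F^2\ge\|\widetilde A-2sI\|_F^2$.

Put $\bar\nu_h=\frac1p\sum_j\nu_{hj}$ and $\tau=\sum_h\bar\nu_h$. The $p$ matrices $\sum_j(\nu_{hj}-\bar\nu_h)\chi_{hj}\chi_{hj}^*$ are traceless and mutually orthogonal, and their sum is $\widetilde A-\tau I$. Hence
$$
\|\widetilde A-2sI\|_F^2=\sum_{h,j}(\nu_{hj}-\bar\nu_h)^2+p(\tau-2s)^2
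\ge\frac p4\sum_h\bar\nu_h^2+(\tau-2s)^2\ge\frac{\tau^2}4+(\tau-2s)^2\ge\frac{4s^2}5.
$$
Thus $\|A-sI\|_F^2\ge2s^2/5$. ∎

**Proof of Theorem 2.**

*Step 1: construction.* Let $p$ be the largest prime not exceeding $\min\{d/4,3n/d\}$. Then $p\ge3$, and by Bertrand's postulate $p$ is at least half of this minimum. Put
$$
r=\lfloor d/(4p)\rfloor,\qquad b=\lceil d/3\rceil,\qquad \mu=\frac{rp^2}{8n}.
$$
Then $d/4\le2pr\le d/2$, $1+b\le d/2$ and $\mu<1/10$. So $\mathbb R^d$ contains orthonormal vectors $e_0,\dots,e_b$ and, orthogonal to them, $r$ mutually orthogonal copies of $\mathbb R^{2p}$, which we call blocks.

For $a\in(0,1]$, define $P$ as follows.

- With probability $1-\mu$, draw a *common* point $(e_0\pm e_j)/\sqrt2$, with a uniform sign and uniform $j\in\{1,\dots,b\}$.
- With probability $\mu$, draw a *rare* point $\sqrt{1-a}\,e_0+\sqrt a\,u$, with $u$ uniform on the copy of $\mathcal U$ in a uniformly chosen block.

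The matrix $\Sigma_P$ is scalar on $\mathbb Re_0$, on the span of $e_1,\dots,e_b$, and on the sum of the blocks. The respective eigenvalues are
$$
\frac{1-\mu}2+\mu(1-a),\qquad\frac{1-\mu}{2b},\qquad s=\frac{a\mu}{2pr}=\frac{ap}{16n}.
$$
Let $s_0,s_1,s_2$ be the corresponding eigenvalues of $S_P$. With $v=(1-\varepsilon)(1-\mu)/2\ge1/5$, we have $s_0\ge v$ and $s_1\le(3v+\frac12)/d$. Hence $s_0/s_1\ge d/5.5\ge d^{1/4}$.

*Step 2: saturation.* Common and rare points have the same energy exactly when
$$
a\log(s_0/s_2)=\tfrac12\log(s_0/s_1).\tag{7}
$$
The right side is at least $\frac18\log d$, while the left side tends to $0$ as $a\downarrow0$. At $a=1$ we have $s\le4\mu/d\le(1-\mu)/(2b)$, so $s_2\le s_1$ and the left side is the larger. By continuity, (7) has a solution $a$, which we fix.

This solution satisfies $a\log(1/s_2)\ge\frac18\log d$. Also $s_2\ge\varepsilon/d$ and $s_2\ge s/2\ge a/(11n)$. The function $a\log(11n/a)$ is increasing on $(0,1]$. At $a_0=\log d/(40\log n)$ it is at most $\frac1{10}\log d$, because $11n/a_0\le n^4$. Therefore
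$$
a\ge\frac{\log d}{40\log n},\qquad\text{and}\qquad a\ge\frac{\log d}{8\log(d/\varepsilon)}\quad\text{if }\varepsilon>0.\tag{8}
$$

*Step 3: missing modes.* Fix a block and a basis index $h$. The number of samples drawn from that basis is binomial with mean $p/8$. By Chebyshev's inequality, it exceeds $3p/4$ with probability at most $8/(25p)$. A union bound shows that, with probability at least $\frac12$, each of the block's $p$ bases has at least $p/4$ unobserved indices $j$. Call the block *deficient* in that case.

Let $\Pi$ project onto a deficient block. For every $Q\ll\widehat P_n$, Lemma 3 applies to the compression of $\Sigma_Q$ to the block and gives
$$
\|\Pi(S_Q-S_P)\Pi\|_F\ge(1-\varepsilon)s/2\ge s/4.
$$
Now use (4), Lemma 1(ii) and $s/2\le s_2\le s+\varepsilon/d$:
$$
\Delta_\infty(P)\ge\frac r2\cdot\frac{s_2}2\,\psi\Bigl(\frac{s}{4s_2}\Bigr)\ge\frac{rs^2}{96\,(s+\varepsilon/d)}\ge c\min\left\{\frac{ad}n,\ \frac{a^2d^2p}{\varepsilon n^2}\right\}.
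$$
If $d/4\le3n/d$, then $p\ge d/8$, and (8) bounds the right side below by $c\,\Gamma$. Otherwise $n\le d^2$, $a\ge1/80$ and $p\ge n/d$. Both entries are then at least $cd/n\ge c\,\Gamma$. ∎

### C.2 The Gaussian kernel

**Proof of Proposition 1.** Write $d=2m$ and split $\{1,\dots,d\}$ into two groups $B$ and $R$ of size $m$. Set $a_j=\frac12$ on $B$ and $a_j=a\in(0,\frac12]$ on $R$. Take the points $x_j=\sqrt{-\log(1-a_j)}\,e_j$. Their Gaussian Gram matrix equals the Gram matrix of
$$
\phi_j=\sqrt{1-a_j}\,e_0+\sqrt{a_j}\,e_j,
$$
so we may use these features. Give mass $1/n$ to each point of $R$, put $\mu=m/n\le\frac12$, and spread the remaining mass uniformly over $B$.

Let $\bar\phi_B,\bar\phi_R$ be the group averages of the features. Let $\Pi_B,\Pi_R$ project onto the zero-sum combinations of the $e_j$ in each group. Then
$$
\Sigma_P=\frac an\Pi_R+\frac{1-\mu}{2m}\Pi_B+W,\qquad W=\mu\bar\phi_R\bar\phi_R^\top+(1-\mu)\bar\phi_B\bar\phi_B^\top,
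$$
and the three terms have orthogonal ranges. The energy takes one value on each group, $G_B$ and $G_R$, both continuous in $a$. The $\Pi_B$ term alone gives $G_B\ge\frac12(1-\frac1m)\log d\ge\frac13\log d$.

The matrix $W$ has rank two and trace at least $\frac12$, so its top eigenvalue is at least $\frac14$. Let $s_-$ be its other positive eigenvalue, and let $\eta$ be the squared component of $\bar\phi_R$ along the corresponding eigenvector. Then $s_-\ge\mu\eta$.

Since $\|\bar\phi_R-\sqrt{2(1-a)}\,\bar\phi_B\|^2=1/m$, the Rayleigh quotient in the direction of the range of $W$ orthogonal to $\bar\phi_B$ gives $s_-\le\mu/m$. Hence $\eta\le1/m$. Using $\log n\le2m$,
$$
G_R\le a\log\frac na+\log4+\eta\log\frac1{\mu\eta}\le a\log\frac na+4.
$$
At $a=a_0=\log d/(40\log n)$, this is at most $\frac1{10}\log d+4$, which is below $G_B$ for large $d$.

At $a=\frac12$, the entropy is a concave function of the mass of $R$, symmetric about $\frac12$, with derivative $G_R-G_B$. So $G_R\ge G_B$ there, and some $a\in[a_0,\frac12]$ makes $P$ saturated.

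If $N$ points of $R$ are unobserved, their zero-sum combinations span at least $N-1$ dimensions in the range of $\Pi_R$. For every $Q\ll\widehat P_n$, the matrix $\Sigma_Q$ vanishes on them. Lemma 1(ii), applied to one-dimensional subspaces, and (4) give a deficit of at least $(N-1)a/(4n)$. Finally, $\mathbb EN=m(1-1/n)^n\ge m/4$. ∎

### C.3 Finite multipliers

**Proof of Theorem 3.** Put $\beta=1/(2d(d+\lambda))$, so that $n\beta\ge1$. For each pair $j<l$, give mass $\beta$ to each of the two points $(e_j\pm e_l)/\sqrt2$. Spread the remaining mass, which is at least $\frac12$, uniformly over $e_1,\dots,e_d$. Then $S_P=I/d$, so $P$ is saturated.

Write $Q=\widehat Q_\lambda$, $F=\|dS_Q-I\|_F$ and $\bar F=\min\{F,\frac12\}$. By (4) and Lemma 1(ii),
$$
\Delta_\lambda(P)\ge\frac{\mathbb E\psi(F)}{2d}\ge\frac{\mathbb E\bar F^2}{3d}.\tag{9}
$$

*Step 1: sampling noise.* Let $p^\pm_{jl}$ be the empirical masses of $(e_j\pm e_l)/\sqrt2$, and define
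$$
Z_{jl}=p^+_{jl}-p^-_{jl},\qquad U^2=\sum_{j<l}Z_{jl}^2,\qquad V^2=\sum_{j<l}(p^+_{jl}+p^-_{jl})^2,\qquad\zeta=d^2\sqrt{\beta/n}\le1.
$$
The variable $nZ_{jl}$ is a sum of $n$ independent symmetric $\{0,\pm1\}$ variables of variance $2\beta$. Thus $\mathbb EZ_{jl}^2=2\beta/n$ and $\mathbb EZ_{jl}^4\le4(\mathbb EZ_{jl}^2)^2$. Hölder's inequality gives $\mathbb E|Z_{jl}|\ge\sqrt{\beta/(2n)}$. Also $\mathbb EV^2\le3d^2\beta^2$. Consequently,
$$
\mathbb E\sum_{j<l}|Z_{jl}|\ge0.3\,\zeta,\qquad\mathbb E(dU)^2\le\zeta^2,\qquad\mathbb E(\lambda V)^2\le1.\tag{10}
$$

*Step 2: most coordinates keep their weight.* On the event $F\le\frac12$, put $Y=\log(dS_Q)$, so that $\|Y\|_F\le2F$. By Lemma 2, or trivially if $\lambda=0$, we have $Q(x)=w(x)\widehat P_n(x)$, where $w(x)$ is proportional to $\exp(-\lambda(1-\varepsilon)x^\top Yx)$. Call $j$ *bad* if $w(e_j)<\frac12$. Let $\delta$ be the fraction of bad indices, and set $\delta=0$ when $F>\frac12$.

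A bad index satisfies
$$
P(e_j)\le|P(e_j)-\widehat P_n(e_j)|+2|\widehat P_n(e_j)-Q(e_j)|.
$$
Optimality of $Q$ gives $\mathrm{KL}(Q\|\widehat P_n)\le\lambda(\log d-H_\varepsilon(\widehat P_n))$, whose mean is at most $\lambda d/n$ by Lemma 1(i). Sum over the bad indices and apply Pinsker's inequality:
$$
\mathbb E\delta\le2\sqrt{d/n}+4\sqrt{2\lambda d/n}\le0.01.
$$

*Step 3: the noise survives.* Suppose $F\le\frac12$ and neither $j$ nor $l$ is bad. With $y=\lambda(1-\varepsilon)Y_{jl}$,
$$
(S_Q)_{jl}=\tfrac{1-\varepsilon}2\sqrt{w(e_j)w(e_l)}\,\bigl(p^+_{jl}e^{-y}-p^-_{jl}e^{y}\bigr).
$$
It follows that
$$
|Z_{jl}|\le8|(S_Q)_{jl}|+2\lambda|Y_{jl}|\,(p^+_{jl}+p^-_{jl}).
$$
For $|y|\le1$ this uses $|e^{\pm y}-1|\le2|y|$. For $|y|>1$ the last term suffices on its own.

At most $\delta d^2$ pairs contain a bad index. By Cauchy–Schwarz, in all cases,
$$
\sum_{j<l}|Z_{jl}|\le(8+4\lambda V)\bar F+dU\bigl(\sqrt\delta+\mathbf 1_{F>1/2}\bigr).
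$$
Use $\mathbf 1_{F>1/2}\le2\bar F$, take expectations, and apply (10). This gives $0.3\,\zeta\le14(\mathbb E\bar F^2)^{1/2}+0.1\,\zeta$. By (9),
$$
\Delta_\lambda(P)\ge\frac{c\,\zeta^2}{d}=\frac{c\,d^2}{2n(d+\lambda)}.\qquad∎
$$

## Appendix D: Proofs for Section 5

Assume $\varepsilon>0$ until the last step, so that every $S_Q$ is positive definite. No constant will depend on $\varepsilon$.

### D.1 Inserting one point

Fix a law $P'$, to be chosen in Appendix D.3, and write $S=S_{P'}$ and $G=G_{P'}$. For $\theta\in(0,1)$, let $\Pi$ be the spectral projector of $S$ onto eigenvalues below $\theta$. Put
$$
\alpha(x)=\|\Pi\phi(x)\|^2,\qquad\ell(x)=\phi(x)^\top\Pi S^{-1}\Pi\,\phi(x).
$$
The bounds $\omega\succeq\frac12\phi\phi^\top$ and $S\succeq\frac\varepsilon dI$ give
$$
\alpha\le\min\Bigl\{1,\frac{2G}{\log(1/\theta)}\Bigr\},\qquad\ell\le\frac{\alpha d}\varepsilon,\qquad\mathbb E_{P'}\ell\le2d.\tag{11}
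$$

**Lemma 4 (Insertion).** *For a density matrix $\sigma\succ0$ and $t\in(0,1)$, define*
$$
T_\sigma(x)=G(x)+1-\operatorname{Tr}\bigl(\omega(x)\mathcal L_S[\sigma]\bigr),\qquad
\mathcal E(x)=\frac{9t}\theta+4\alpha(x)\log\bigl(1+t\ell(x)\bigr).
$$
*Then:*

*(i) $\mathbb E_{P'}T_\sigma=H_\varepsilon(P')$.*

*(ii) $T_\sigma(x)\le-\operatorname{Tr}(\omega(x)\log\sigma)$.*

*(iii) $\mathsf H\bigl((1-t)\sigma+t\omega(x)\bigr)\ge(1-t)\mathsf H(\sigma)+t\,[T_\sigma(x)-\mathcal E(x)]$.*

*Proof.* Part (i) follows from $\operatorname{Tr}(S\,\mathcal L_S[\sigma])=1$, and part (ii) from (5). For (iii), we drop the argument $x$.

*Step 1: the entropy increment.* Let $h(A)=\operatorname{Tr}(A-A\log A)$, which equals $\mathsf H(A)+1$ on density matrices. Since $-\log(1-t)\ge t$,
$$
h((1-t)\sigma)\ge(1-t)\mathsf H(\sigma)+1-t^2.
$$
The derivative of $u\mapsto h((1-t)\sigma+u\omega)$ is $-\operatorname{Tr}\omega\log((1-t)\sigma+u\omega)$. On $[0,t]$, operator monotonicity bounds it below by $-\operatorname{Tr}\omega\log(\sigma+t\omega)$. Hence
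$$
\mathsf H((1-t)\sigma+t\omega)\ge(1-t)\mathsf H(\sigma)-t^2-t\operatorname{Tr}\omega\log(\sigma+t\omega).\tag{12}
$$

*Step 2: linearization at the population.* The function $g(u)=\operatorname{Tr}\omega\,[\log(S+u\omega)-\log S]$ is concave and vanishes at $0$, so $tg'(t)\le g(t)$. Apply (5) with $A=\sigma+t\omega$ and $B=S+t\omega$, and use $\mathcal L_B[S]=I-t\mathcal L_B[\omega]$:
$$
-\operatorname{Tr}\omega\log(\sigma+t\omega)\ge G-g(t)+1-tg'(t)-\operatorname{Tr}\omega\,\mathcal L_B[\sigma].
$$
For $z\ge0$, put $R=(S+z)^{-1}$, $R_t=(B+z)^{-1}$ and $N=R^{1/2}\omega R^{1/2}$. Then
$$
R_t\,\omega R_t=R^{1/2}N(I+tN)^{-2}R^{1/2}\preceq R\,\omega R.
$$
Taking the trace against $\sigma$ and integrating in $z$ gives $\operatorname{Tr}\omega\,\mathcal L_B[\sigma]\le\operatorname{Tr}\omega\,\mathcal L_S[\sigma]$. Therefore
$$
-\operatorname{Tr}\omega\log(\sigma+t\omega)\ge T_\sigma-2g(t).\tag{13}
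$$

*Step 3: the curvature error.* Let $L=\log(S+t\phi\phi^\top)-\log S\succeq0$. We have $S+t\omega\preceq(1+t)(S+t\phi\phi^\top)$ and $\operatorname{Tr}L=\log(1+t\phi^\top S^{-1}\phi)\le td/\varepsilon$. These imply $g(t)\le2t+\phi^\top L\phi$.

Put $m(z)=\phi^\top(S+z)^{-1}\phi$. The resolvent formula for the logarithm and the Sherman–Morrison identity give
$$
\phi^\top L\phi=\frac1t\int_0^\infty\psi(tm(z))\,dz.
$$
Split $m=m_1+m_2$, where $m_2$ comes from the range of $\Pi$. Then $m_1\le1/(\theta+z)$ and $m_2(0)=\ell$, and Cauchy–Schwarz gives $m_2^2\le-\alpha m_2'$. By (6),
$$
\phi^\top L\phi\le\frac{2t}\theta+2\alpha\int_0^\infty\frac{-tm_2'}{1+tm_2}\,dz=\frac{2t}\theta+2\alpha\log(1+t\ell).
$$
Thus $t+2g(t)\le\mathcal E$, and (12) and (13) prove (iii). ∎

### D.2 Deleting one point

Fix $0<\lambda<\infty$ and a sample $X_1,\dots,X_{k+1}$. Let $q$, $\sigma$ and $M$ be the optimal weights, smoothed covariance and value in (2). Put $w_j=(k+1)q_j$. Let $q^{(i)},\sigma^{(i)},M^{(i)}$ be the same objects after deleting $X_i$, with $q^{(i)}_i=0$.

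For all $i,j$, including $j=i$, define
$$
y^{(i)}_j=\lambda\bigl[-\operatorname{Tr}\omega(X_j)\log\sigma^{(i)}-M^{(i)}\bigr]-\log w_j+\log\tfrac{k+1}k.
$$

**Lemma 5 (Stability).** *Let $J=\{i:\frac1{14}\le w_i\le6\}$. For every sample, $\sum_{i\in J}\min\{y^{(i)}_i,1\}\le Cd^2$.*

*Proof.* Fix $i\in J$ and write $y=y^{(i)}$. By Lemma 2, $q^{(i)}_j=q_je^{y_j}$ for $j\ne i$. The same lemma shows that
$$
y_j=\lambda\operatorname{Tr}\omega(X_j)(\log\sigma-\log\sigma^{(i)})+\text{const}\qquad\text{for all }j.\tag{14}
$$
Hence
$$
\sum_j(q^{(i)}_j-q_j)y_j=-\lambda\bigl[\mathsf D(\sigma^{(i)}\|\sigma)+\mathsf D(\sigma\|\sigma^{(i)})\bigr]\le0,
$$
which says that
$$
\sum_{j\ne i}w_j(e^{y_j}-1)y_j\le w_iy_i.
$$
Since $(e^u-1)u\ge\psi(|u|)$ for real $u$, we get $y_i\ge0$. With (6), we also get $\psi(\|y_{J\setminus\{i\}}\|)\le84y_i$. The inequality $\psi(u)\le v$ implies $u^2\le2v+v^2$. Therefore $\|y_J\|^2\le C(y_i+y_i^2)$.

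Let $\mathcal V\subseteq\mathbb R^J$ be the space of vectors $(\phi(X_j)^\top A\,\phi(X_j))_{j\in J}$ with $A$ symmetric. It has dimension at most $d^2$ and does not depend on $i$. By (14) and $\|\phi\|=1$, it contains $y_J$.

Let $\pi_i$ be the $i$th diagonal entry of the orthogonal projector onto $\mathcal V$. Then
$$
y_i^2\le\pi_i\|y_J\|^2\le C\pi_i(y_i+y_i^2),
$$
so $\min\{y_i,1\}\le C\pi_i$. Summing and using $\sum_{i\in J}\pi_i=\dim\mathcal V$ completes the proof. ∎

### D.3 The gain from one more sample

We choose $P'$ by upweighting the high-energy points of $P$. Define
$$
\mathcal B=\{G_P>8\log d\},\qquad f=1+\tfrac12\bigl(\mathbf 1_{\mathcal B}-P(\mathcal B)\bigr),\qquad dP'=f\,dP.
$$
Since $\frac12\le f\le\frac32$, we have $\frac12S_P\preceq S\preceq\frac32S_P$. Operator monotonicity gives $|G-G_P|\le\log2$. Consequently,
$$
G\le9\log d\ \text{ off }\mathcal B,\qquad G\ge7\log d\ \text{ on }\mathcal B,\qquad\mathbb E_PG\le2\log d.\tag{15}
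$$
Moreover $H_\varepsilon(P')=\mathbb E_P[fG]$, $H_\varepsilon(P)\le\mathbb E_PG$, and $\mathrm{KL}(P'\|P)\le\operatorname{Var}_Pf\le P(\mathcal B)/4$. For $\lambda\ge\frac12$, it follows that
$$
H_\varepsilon(P')-\frac{\mathrm{KL}(P'\|P)}\lambda-H_\varepsilon(P)
\ge\tfrac12\mathbb E_P\bigl[\mathbf 1_{\mathcal B}(G-2\log d-1)\bigr]\ge\tfrac14\mathbb E_P[G\mathbf 1_{\mathcal B}]\ge\tfrac16\mathbb E_{P'}[G\mathbf 1_{\mathcal B}].\tag{16}
$$

**Lemma 6 (One step).** *Let $\frac12\le\lambda<\infty$, $k\ge1$ and $t,\theta\in(0,1)$. Suppose that, pointwise,*
$$
\mathcal E\le\frac1\lambda+\frac16G\mathbf 1_{\mathcal B}+\mathcal R\tag{17}
$$
*for some function $\mathcal R\ge0$. Then*
$$
H_\varepsilon(P)-\mathbb EM_k(\lambda)\le\frac3{2t}\,\mathbb E\bigl[M_{k+1}(\lambda)-M_k(\lambda)\bigr]+\frac{Cd^2}{\lambda k}+\mathbb E_{P'}\mathcal R.
$$

*Proof.* Use the notation of Appendix D.2, and set
$$
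\gamma_i=M-M^{(i)}+\frac{1-w_i}{\lambda k},\qquad v_i=T_{\sigma^{(i)}}(X_i)-M^{(i)}.
$$

*Step 1: two bounds on $v_i$.* From $\log y\le y-1$ and $\sum_jw_j=k+1$,
$$
\sum_{j\ne i}q^{(i)}_j\log w_j\le\sum_{j\ne i}q^{(i)}_j\log(kq^{(i)}_j)+\frac{1-w_i}k=\lambda\bigl[\mathsf H(\sigma^{(i)})-M^{(i)}\bigr]+\frac{1-w_i}k.
$$
Every density matrix $A$ satisfies $\mathsf H(A)\le-\operatorname{Tr}A\log\sigma$. By Lemma 2, $-\operatorname{Tr}\omega(X_j)\log\sigma=M+\lambda^{-1}\log w_j$. Combining these facts, for $u\in[0,1]$,
$$
\mathsf H\bigl((1-u)\sigma^{(i)}+u\omega(X_i)\bigr)-(1-u)\mathsf H(\sigma^{(i)})\le\gamma_i+u\Bigl[M^{(i)}+\frac{\log w_i}\lambda+\frac{w_i-1}{\lambda k}\Bigr].
$$
Taking $u=0$ shows that $\gamma_i\ge0$. Taking $u=t$ and applying Lemma 4(iii) gives the first bound below. The second follows from Lemma 4(ii) and the definition of $y^{(i)}_i$:
$$
v_i\le\frac{\log w_i}\lambda+\mathcal E(X_i)+\frac{\gamma_i}t+\frac{w_i}{\lambda k},\qquad\qquad v_i\le\frac{\log w_i+y^{(i)}_i}\lambda.
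$$
Use the first bound when $y^{(i)}_i>1$ and the second otherwise. By (17),
$$
v_i\le\frac{\log w_i+\min\{y^{(i)}_i,1\}}\lambda+\bigl(\tfrac16G\mathbf 1_{\mathcal B}+\mathcal R\bigr)(X_i)+\frac{\gamma_i}t+\frac{w_i}{\lambda k}.\tag{18}
$$

*Step 2: summing over the sample.* Write $f_i=f(X_i)$ and $\iota(u)=u-1-\log u\ge0$. Then
$$
f_i\log w_i=f_i\log f_i+w_i-f_i-f_i\,\iota(w_i/f_i).
$$
If $i\notin J$, then $w_i/f_i\notin[\frac17,4]$, so $\iota(w_i/f_i)\ge1$. This absorbs the term $\min\{y^{(i)}_i,1\}$ outside $J$, and Lemma 5 handles it on $J$:
$$
\sum_if_i\bigl[\log w_i+\min\{y^{(i)}_i,1\}\bigr]\le\sum_i(f_i\log f_i+w_i-f_i)+Cd^2.\tag{19}
$$

*Step 3: expectations.* Exchangeability gives $\mathbb Ew_i=1$, and hence $\mathbb E\gamma_i=\mathbb E[M_{k+1}-M_k]$. Also $\mathbb Ef_i=1$ and $\mathbb E[f_i\log f_i]=\mathrm{KL}(P'\|P)$. The pair $(\sigma^{(i)},M^{(i)})$ is independent of $X_i$, so Lemma 4(i) gives $\mathbb E[f_iv_i]=H_\varepsilon(P')-\mathbb EM_k$.

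Multiply (18) by $f_i$, average over $i$, and take expectations. By (19), $f_i\le\frac32$ and $\gamma_i\ge0$,
$$
H_\varepsilon(P')-\mathbb EM_k\le\frac{\mathrm{KL}(P'\|P)}\lambda+\frac{Cd^2}{\lambda k}+\mathbb E_{P'}\bigl[\tfrac16G\mathbf 1_{\mathcal B}+\mathcal R\bigr]+\frac3{2t}\mathbb E[M_{k+1}-M_k].
$$
Inequality (16) finishes the proof. ∎

### D.4 Proof of Theorem 4

By (3) and Lemma 1(i), $\Delta_\lambda(P)\le d/n$ always holds. This settles $\lambda\le d$, so assume $d<\lambda\le\infty$. We prove the bound separately for each entry of $\Gamma$.

*Step 1: the recursion.* Let $t_k=9/(2(k+1))$. In each of the next two steps we choose a starting index $k_0\ge100$ and a decreasing sequence $\xi_k\in(0,1]$, $k\ge k_0$. Define
$$
\frac1{\lambda_k}=\frac1\lambda+\xi_k,\qquad g_k=H_\varepsilon(P)-\mathbb EM_k(\lambda_k).
$$
The $\lambda_k$ are finite and increasing, with $\frac12\le\lambda_k\le\lambda$. By (3), $\Delta_\lambda(P)\le g_n$ and $g_{k_0}\le d/k_0$.

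Suppose (17) holds for $(\lambda_k,t_k)$ at every $k\ge k_0$. Let $r_k$ bound the last two terms in Lemma 6, with $k^2r_k$ nondecreasing. Since $M_{k+1}(\lambda_k)\le M_{k+1}(\lambda_{k+1})$, that lemma gives
$$
g_k\le\frac{k+1}3(g_k-g_{k+1})+r_k.
$$
Rearranging,
$$
(k+1)k(k-1)\,g_{k+1}\le k(k-1)(k-2)\,g_k+3k^2r_k.
$$
Summing from $k_0$ to $n-1$ yields
$$
g_n\le C\Bigl(\frac{dk_0^2}{n^3}+r_n\Bigr)\qquad(n\ge k_0).\tag{20}
$$

*Step 2: the first entry.* If $n\le d^2$, the bound $d/n$ suffices. Otherwise take $k_0=100$, $t=t_k$, $\theta=t^{1/4}$ and $\xi_k=9t^{3/4}\le1$. The first term of $\mathcal E$ is then $\xi_k$, and (11) gives $\alpha\le8G/\log(1/t)$.

Off $\mathcal B$, (15) shows that the second term of $\mathcal E$ is at most $Ct\ell\log d/\log(1/t)$. On $\mathcal B$, put $\eta=1/192$ and use $1+t\ell\le t^{-\eta}(1+t^{1+\eta}\ell)$:
$$
4\alpha\log(1+t\ell)\le4\alpha\eta\log(1/t)+4t^{1+\eta}\ell\le\frac G6+\frac{Ct\ell}{\log(1/t)}.
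$$
So (17) holds with $\mathcal R=Ct\ell\log d/\log(1/t)$. Since $\mathbb E_{P'}\ell\le2d$, we may take
$$
r_k=C\Bigl(\frac{d^2}{\lambda k}+\frac{d^2}{k^{7/4}}+\frac{d\log d}{k\log k}\Bigr).
$$
For $n>d^2$, we have $d^2n^{-7/4}\le dn^{-5/4}\le Cd/(n\log n)$. Thus (20) gives
$$
g_n\le C\Bigl(\frac{d^2}{\lambda n}+\frac{d\log d}{n\log n}\Bigr).\tag{21}
$$

*Step 3: the second entry.* Put $\Lambda=\log(d/\varepsilon)$ and $\kappa=e^\Lambda\log^2d/\Lambda^2\ge1$. The second entry of $\Gamma$ equals $d^2\kappa/n^2$. Let $k_0=\lceil5\cdot10^4\kappa\rceil$. If $n\le k_0$, then $d/n\le dk_0/n^2$ suffices.

Otherwise take $t=t_k$, $\theta=e^{-\Lambda/2}$ and $\xi_k=10^4t\kappa\le1$. Then $9t/\theta\le27t\kappa$, and (11) gives $\alpha\le4G/\Lambda$ and $\ell\le\alpha e^\Lambda$. Off $\mathcal B$, by (15),
$$
4\alpha\log(1+t\ell)\le4t\alpha^2e^\Lambda\le4\cdot36^2\,t\kappa,
$$
so $\mathcal E\le\xi_k$ there. On $\mathcal B$, the inequality $\log(1+u)\le\sqrt u$ gives
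$$
4\alpha\log(1+t\ell)\le\frac{16G}\Lambda\sqrt{te^\Lambda}\le16G\sqrt{t\kappa}\le\frac G6.
$$
So (17) holds with $\mathcal R=0$, and we may take $r_k=C\bigl(d^2/(\lambda k)+d^2\kappa/k^2\bigr)$. Since $dk_0^2/n^3\le dk_0/n^2$, (20) gives
$$
g_n\le C\Bigl(\frac{d^2}{\lambda n}+\frac{d^2\kappa}{n^2}\Bigr).
$$
As $1/\lambda\le2/(d+\lambda)$, the theorem follows for $\varepsilon>0$.

*Step 4: removing the smoothing.* The multiplier $\lambda_n$ in Step 2 does not depend on $\varepsilon$. Since $\mathsf H$ is uniformly continuous on density matrices, $H_\varepsilon(Q)\to H_0(Q)$ uniformly in $Q$ as $\varepsilon\downarrow0$. Hence $g_n$ converges to its value at $\varepsilon=0$, and (21) holds there too. The inequality $\Delta_\lambda(P)\le g_n$ remains valid by (3). ∎

## Appendix E: Proof of Theorem 1

The upper bound is Theorem 4. Since $\Delta_\lambda\ge\Delta_\infty$, Theorem 2 gives the lower bound $c\,\Gamma$. It remains to obtain the lower bound $c\,d^2/(n(d+\lambda))$ for finite $\lambda$. If $n\ge10^6d(d+\lambda)$, this is Theorem 3.

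For smaller $n$, we first show that
$$
\Gamma\ge\tfrac12\min\{d/n,\ d^3/n^2\}.
$$
The second entry of $\Gamma$ is at least $d^3/(2n^2)$, because $\log(d/\varepsilon)\le(1+\log\frac1\varepsilon)\log d$ and $\varepsilon(1+\log\frac1\varepsilon)^2\le4/e$. The first entry is at least $d/(2n)$ when $n\le d^2$. When $n>d^2$, it is at least $d^3/(2n^2)$, because $n/\log n\ge d^2/(2\log d)$.

Thus, when $n<10^6d(d+\lambda)$,
$$
\frac{d^2}{n(d+\lambda)}\le\min\Bigl\{\frac dn,\ \frac{10^6d^3}{n^2}\Bigr\}\le C\,\Gamma,
$$
and Theorem 2 supplies the required bound. ∎
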